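# Label Uncertainty and the Price of Bandit Feedback in PAC Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic PAC classification with bandit feedback, a learner guesses one of $K$ labels and is told only whether it was right. Erez, Cohen, Koren, Mansour and Moran (2024) showed that $O(\log|\mathcal H|/\varepsilon^2)$ guesses suffice as $\varepsilon\to0$, matching the worst-case full-information rate. Their learner explores with the minimizer of a log-barrier potential. We ask what the minimum *value* of this potential measures. We show that it governs the price of bandit feedback when the two feedback models are compared on the same class. If the value is at most $\phi$, the worst-case price as $\varepsilon\to0$ is $\Theta(\phi\log(2\log K/\phi))$. In particular, the unrestricted price is $\Theta(\log K)$ rather than constant. More generally, we determine the price under any bound $\beta_k$ on the top-$k$ errors of the class. It stays bounded in $K$ if and only if $\sum_k\sqrt{\beta_k}/(k\sqrt{\log k})$ converges. One algorithm, efficient given an ERM oracle, attains all the upper bounds. The lower bounds use affine maps modulo a tower of prime powers.

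## 1 Introduction

It is often easier to check a label than to produce one. A rater who cannot name the species in a photograph may still be able to confirm or reject a suggestion. Bandit multiclass classification models such supervision. Daniely et al. (2011) measured its cost by the *price of bandit information* of a class $\mathcal H$: the number of guesses needed to learn $\mathcal H$, divided by the number of labeled examples needed. In the realizable case the price can be of order $K$.

The agnostic case behaves differently. Erez et al. (2024) learn any finite class from $O((K^9+\varepsilon^{-2})\log(|\mathcal H|/\delta))$ guesses. They explore with a distribution $P$ over hypotheses that approximately minimizes

$$
\Phi(P)=\mathbb E_{(x,y)}\Big[-\log\Big(\tfrac12W_{x,y}(P)+\tfrac1{2K}\Big)\Big],
\qquad W_{x,y}(P)=\Pr_{h\sim P}[h(x)=y]. \tag{1}
$$

Every hypothesis can then be evaluated with constant variance, and they conclude that the price is $O(1)$ as $\varepsilon\to0$.

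This conclusion compares worst cases over classes of a given size. For a fixed class of Natarajan dimension $d$, their argument gives a leading term of order $d\log(K/\varepsilon)/\varepsilon^2$, while the known lower bound is $d/\varepsilon^2$. One might expect the logarithm to be an artifact of the analysis. For the class of $K$ constant functions, for example, adaptive elimination is the standard way to avoid a union bound over labels (Even-Dar et al., 2002).

Their analysis also makes no use of the value $\Phi^\star=\inf_P\Phi(P)$. This is the smallest log-loss of a smoothed mixture of hypotheses, so it measures how uncertain the label looks to the class. For the class of all functions on a finite domain, it is within $\log2$ of the conditional entropy of the label. We are led to two questions:

1. *Does $\Phi^\star$ affect the sample complexity, even though the variance is constant whatever its value?*
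2. *How much label uncertainty can be tolerated before guesses become asymptotically less useful than labels?*

### 1.1 Summary of contributions

Let $\mathrm{err}_k$ be the smallest probability that $k$ hypotheses from $\mathcal H$ all miss the label. Our answers are expressed through a quantity $\Lambda$ that satisfies

$$
\sqrt\Lambda\;\asymp\;1+\sum_{k=2}^K\frac{\sqrt{\mathrm{err}_k}}{k\sqrt{\log k}}. \tag{2}
$$

**(i)** We give a learner with sample complexity
$$
O\Big(\frac{d\Lambda+\log(1/\delta)}{\varepsilon^2}+K^{10}\big(d+\log(1/\delta)\big)\Big)
$$
for every class of Natarajan dimension $d$ (Theorem 1). It is given only its budget of rounds, and it runs in polynomial time with a weighted ERM oracle.

**(ii)** We prove matching lower bounds on the term $d\Lambda/\varepsilon^2$, against all adaptive and improper learners (Theorem 2). The hard classes are explicit, and ERM learns them from $O(d/\varepsilon^2)$ labeled examples.

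Together these determine the worst-case price as $\varepsilon\to0$, up to absolute constants (Corollary 1).

| Assumption on the distribution | Price of bandit feedback |
|---|---|
| none | $\Theta(\log K)$ |
| $\Phi^\star\le\phi$, where $2\le\phi\le\log K$ | $\Theta(\phi\log(2\log K/\phi))$ |
| $\mathrm{err}_k\le\beta_k$ for all $k\ge2$ | $\Theta\big((1+\sum_{k=2}^K\sqrt{\beta_k}/(k\sqrt{\log k}))^2\big)$ |

The first row shows that the constant price does not hold class by class: the factor $\log K$ hidden in the Natarajan bound of Erez et al. (2024) is necessary. By the second row, even a bounded potential leaves a price of $\Theta(\log\log K)$. The third row gives the exact threshold. For instance, if $\beta_k=1/(\log k\,(\log\log k)^a)$ for large $k$, the price is bounded in $K$ precisely when $a>2$.

These results concern the leading term in $\varepsilon$. We have not optimized the additive term $K^{10}$, and our learner is improper.

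### 1.2 Additional related work

**Bandit PAC learning.** The best previous bound for Natarajan classes is $\widetilde O((\varepsilon^{-2}+K/\varepsilon)(d+\log(1/\delta)))$, due to Erez et al. (2026). Its lower-order term is better than ours, but its leading term carries logarithms of $K$ and $1/\varepsilon$. Hanneke et al. (2026) characterize the realizable case up to logarithmic factors.

**Full information.** Cohen et al. (2025) and Pabbaraju (2026) determine the agnostic sample complexity up to logarithmic factors. Learning a short list of labels and then paying only for the Natarajan dimension inside it is the approach of Cohen et al. We obtain our lists by the boosting procedure from multicalibration (Hébert-Johnson et al., 2018).

**Lower bounds.** Linear maps over a prime field give $K\log K$ lower bounds for mistakes and equivalence queries under bandit feedback (Long, 2017; Geneson, 2021; Braverman et al., 2026). Second-moment bounds for a planted expert appear in Ito (2024) and Chase et al. (2025), for proper learners and adaptive adversaries respectively. We need i.i.d. data, improper learners, and hardness at many scales within one class of small dimension.

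## 2 Problem Setup

**Protocol.** Let $\mathcal Y=\{0,\dots,K-1\}$ with $K\ge8$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Each round uses an independent pair $(x,y)\sim\mathcal D$. The learner sees $x$, guesses $\hat y$, and observes $\mathbf 1\{\hat y=y\}$. At the end it outputs any classifier $\hat h$. With $R(h)=\Pr[h(x)=y]$, its *excess error* is $\sup_{h\in\mathcal H}R(h)-R(\hat h)$.

**Dimensions.** The *Natarajan dimension* is the largest number of points that can each be assigned two distinct labels so that $\mathcal H$ realizes all choices between them. We assume it is positive and finite. The *graph dimension* is the VC dimension of the sets $\{(x,y):h(x)=y\}$. It is at least the Natarajan dimension.

**The price.** For a family $\mathfrak D$ of distributions, let $n_{\rm ban}(\varepsilon)$ be the least number of guesses with which some learner has excess error at most $\varepsilon$, with probability at least $0.99$, under every $\mathcal D\in\mathfrak D$. Define $n_{\rm full}(\varepsilon)$ in the same way with labeled examples. The *price* of $(\mathcal H,\mathfrak D)$ is $\limsup_{\varepsilon\to0}n_{\rm ban}(\varepsilon)/n_{\rm full}(\varepsilon)$.

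**Label uncertainty.** Let $\Phi^\star$ be the infimum of (1) over finitely supported $P$, and let
$$
\mathrm{err}_k=\inf_{h_1,\dots,h_k\in\mathcal H}\Pr\big[y\notin\{h_1(x),\dots,h_k(x)\}\big].
$$
Put $k_\ell=2^{2^\ell}$, and let $J$ be the largest index with $k_J\le K$. For a nonincreasing sequence $\beta=(\beta_k)_{k\ge2}$ in $[0,1]$, define
$$
\Lambda(\beta)=\Big(1+\sum_{\ell=1}^J\sqrt{2^\ell\beta_{k_\ell}}\Big)^2,\qquad \Lambda=\Lambda(\mathrm{err}).
$$
Relation (2) follows from monotonicity and $\sum_{k_\ell\le k<k_{\ell+1}}1/(k\sqrt{\log k})\asymp2^{\ell/2}$.

**Oracle and conventions.** As in Erez et al. (2024), a weighted ERM oracle optimizes $\sum_i\alpha_i\mathbf 1\{h(x_i)=y_i\}$ over $\mathcal H$ for given real weights. Logarithms without a base are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We make the usual measurability assumptions.

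## 3 Algorithm and Analysis

**Theorem 1.** *Let $\mathcal H$ have Natarajan dimension $d$, and let $n\ge CK^{10}(d+\log(1/\delta))$. For every $\mathcal D$, Algorithm 1 uses $2n$ rounds and, with probability at least $1-\delta$, has excess error at most*
$$
C\sqrt{\frac{d\Lambda+\log(1/\delta)}n}.
$$
*It makes $O(K^4\log^5K)$ oracle calls and runs in time polynomial in $n$.*

The connection with the potential is given by the following lemma. All lemmas in this section are proved in Appendix A.

**Lemma 1.** *We always have $\Lambda\le C\log K$. If $\Phi^\star\le\phi$ and $2\le\phi\le\log K$, then $\Lambda\le C\phi\log(2\log K/\phi)$.*

A *predictor* $\pi$ maps each $x$ to a probability vector $(\pi_y(x))_{y\in\mathcal Y}$. It determines three objects:

- a classifier $f(x)=\arg\max_y\pi_y(x)$, with ties broken in a fixed way;
- a *scale* $r(x)$, the power of two for which $1/r(x)<\max_y\pi_y(x)\le2/r(x)$;
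- a *shortlist* $S(x)=\{y:\pi_y(x)\ge1/(2r(x))\}$, which has at most $2r(x)$ elements.

Since $2\le r(x)\le2K$, there are at most $\Gamma=\log_2(2K)$ scales. Define the residuals
$$
\Delta(h,r)=\mathbb E\Big[\mathbf 1\{r(x)=r\}\big(\mathbf 1\{h(x)=y\}-\pi_{h(x)}(x)\big)\Big].
$$
Set $\alpha=c_0/(K\Gamma)^2$, where $c_0=\min\{c_1/5,1/25\}$ and $c_1$ is the constant in Lemma 4 below. Call $\pi$ *accurate* if $|\Delta(h,r)|\le\alpha$ for all scales $r$ and all $h\in\mathcal H\cup\{f\}$.

> **Algorithm 1: Exploration with an accurate predictor**
>
> *Input:* $n$. Set $T=\lceil4/\alpha^2\rceil+1$.
>
> *Phase 1.*
> 1. Guess uniformly for $n$ rounds, and keep the correctly guessed examples. Form $T$ disjoint batches of $\lfloor n/(2KT)\rfloor$ examples. If there are too few, output anything.
> 2. Start from the uniform predictor $\pi$. For each batch in turn:
>    - Find $r$ and $h\in\mathcal H\cup\{f\}$ that maximize $|\hat\Delta(h,r)|$, where $\hat\Delta$ is the empirical residual of the current $\pi$ on the batch.
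>    - If the maximum is at most $3\alpha/4$, go to Phase 2.
>    - Otherwise, wherever $r(x)=r$, add $\frac\alpha2\operatorname{sign}\hat\Delta(h,r)$ to $\pi_{h(x)}(x)$ and take the Euclidean projection onto the simplex.
>
> *Phase 2.*
> 1. For $n$ rounds, guess according to $q_y(x)=\frac12\pi_y(x)+\frac1{2K}$.
> 2. Return a maximizer over $\mathcal H\cup\{f\}$ of $\hat R(h)$, the average over these rounds of
> $$Z(h)=\mathbf 1\{\hat y=y=h(x)\}/q_{\hat y}(x).$$

### 3.1 Overview of the main ideas

**Why uncertainty matters.** Consider a region of mass $a$ on which $k$ labels are about equally likely. The class may have $k^{\Theta(d)}$ essentially different behaviors there. With labeled data, each is evaluated with variance $a/k$, and the factor $1/k$ more than pays for the union bound. With guesses, the variance is about $a$, and the error becomes $\sqrt{ad\log k/n}$. Grouping regions by the order of magnitude of $\log k$ and adding their errors gives $\sqrt{d\Lambda/n}$.

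**Finding the regions.** We keep the two phases and the estimator of Erez et al. (2024), but ask more of the first phase. Where an accurate predictor has scale $r$, no hypothesis is right much more than a $2/r$ fraction of the time. This controls the variance region by region. It also shows that a heavy region of large scale forces a large top-$k$ error.

**The extra candidate.** Short lists alone do not give a bound in terms of $d$ and the list size, because the sets on which hypotheses leave the lists can be complicated. This is why $f$ takes part in the final comparison. A hypothesis that often leaves the shortlist is noticeably worse than $f$ and is easily rejected. The remaining hypotheses almost always stay inside, and they can be counted as if the other labels did not exist.

### 3.2 Proof of Theorem 1

**Lemma 2.** *Under the assumptions of Theorem 1, Phase 1 ends with an accurate predictor with probability at least $1-\delta/2$.*

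Fix an accurate $\pi$, and let $\mathcal G=\{h\in\mathcal H:R(h)\ge R(f)-\alpha\}$. Partition $\mathcal X$ into
$$
A_0=\{r(x)<4k_1\},\qquad A_\ell=\{4k_\ell\le r(x)<4k_{\ell+1}\}\quad(1\le\ell\le J).
$$
Put $b_0=1$ and $b_\ell=\mathrm{err}_{k_\ell}+1/\Gamma$ for $\ell\ge1$. We have $\mathbb EZ(h)=R(h)$ and $0\le Z(h)\le2K$. Write $Z=Z^{\rm out}+\sum_\ell Z^\ell$, where
$$
Z^{\rm out}(h)=Z(h)\mathbf 1\{h(x)\notin S(x)\},\qquad Z^\ell(h)=Z(h)\mathbf 1\{x\in A_\ell,\ h(x)\in S(x)\}.
$$

**Lemma 3.** *For all $h\in\mathcal G\cup\{f\}$ and $0\le\ell\le J$:*

*(a) $\Pr[h(x)\notin S(x)]\le12c_0/(K\Gamma)$ and $\mathbb EZ^{\rm out}(h)^2\le24c_0/\Gamma$;*

*(b) $\Pr[A_\ell]\le2b_\ell$;*

*(c) $\mathbb EZ^\ell(h)^2\le24b_\ell$ and $\mathbb EZ(h)^2\le10$.*

The next lemma says that rare departures from the lists do not change the order of the metric entropy, at any resolution.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\mathcal V\subseteq\mathcal Y^B$ have Natarajan dimension at most $d$. Let $S_1,\dots,S_B$ be lists of size at most $M$, where $M\ge2$. Suppose that each $v\in\mathcal V$ has $v_i\notin S_i$ for at most $c_1B/K$ indices. Then, for all $u\in(0,1]$, every subset of $\mathcal V$ with pairwise Hamming distances at least $uB$ has size at most $(M/u)^{Cd}$.*

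We use two standard facts about a family $\mathcal F$ of functions bounded in absolute value by $b$, with variances at most $v$. Let $\|\mathcal F\|_n$ be the largest deviation between an empirical mean on $n$ i.i.d. points and the corresponding expectation. Let $\mathcal N(s)$ be the covering number of $\mathcal F$ in the empirical $L_2$ norm, and let $\hat\sigma$ be the largest such norm of a member. Symmetrization and Dudley's entropy bound (see Giné and Nickl, 2016, Section 3.5) give
$$
\mathbb E\|\mathcal F\|_n\le\frac C{\sqrt n}\,\mathbb E\int_0^{\hat\sigma}\sqrt{\log2\mathcal N(s)}\,ds. \tag{3}
$$
By Talagrand's inequality (Bousquet, 2002), with probability at least $1-\delta$,
$$
\|\mathcal F\|_n\le2\,\mathbb E\|\mathcal F\|_n+C\sqrt{\frac{v\log(2/\delta)}n}+\frac{Cb\log(2/\delta)}n. \tag{4}
$$
Suppose that $\mathcal F=\{z\mapsto\psi(z,h(x)):h\in\mathcal H\cup\{f\}\}$, where $z$ is an observation containing $x$ and $\psi$ is fixed with $|\psi|\le b$. A maximal packing is a cover, so (3), (4) and Lemma 4 with $S_i=\mathcal Y$ give, with probability at least $1-\delta$, the crude bound
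$$
\|\mathcal F\|_n\le Cb\sqrt{\frac{d\log K+\log(2/\delta)}n}. \tag{5}
$$

*Proof of Theorem 1.* Each maximization of $\pm\hat\Delta(\cdot,r)$ or of $\hat R$ over $\mathcal H$ is one oracle call, so there are at most $2\Gamma T+1$ calls. The predictor can be evaluated by replaying its updates. This proves the computational claims. For the rest, condition on an accurate $\pi$.

*An event of high probability.* Let $\mathcal E$ be the event that, for all $h\in\mathcal G$ and all $\ell$, the Phase 2 averages of
$$
\mathbf 1\{x\in A_\ell\},\qquad\mathbf 1\{h(x)\notin S(x)\},\qquad Z^\ell(h)^2,\qquad Z^{\rm out}(h)^2
$$
exceed their expectations by at most $\alpha$. These are $O(\Gamma)$ families bounded by $4K^2$. By (5), $\Pr[\mathcal E]\ge1-1/n$ whenever $n\ge CK^8\Gamma^4(d\Gamma+\log n)$. Our assumption on $n$ implies this.

*Inside the shortlists.* Assume $\mathcal E$ and fix $\ell$. At most $3b_\ell n$ sample points lie in $A_\ell$. Restrict $\mathcal G$ to these points. Pad the resulting vectors to length $B=\lceil3b_\ell n\rceil\le4b_\ell n$, using constant coordinates that lie in their lists.

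Each vector leaves the lists at most $13c_0n/(K\Gamma)$ times. Since $B\ge3n/\Gamma$, this is at most $c_1B/K$. On $A_\ell$, both $|S(x)|$ and $Z^\ell(h)$ are at most $4r(x)\le M:=16k_{\ell+1}$. If two vectors are within Hamming distance $uB$, their functions $Z^\ell$ are within empirical distance $2M\sqrt{ub_\ell}$. Lemma 4 therefore gives
$$
\log2\mathcal N(s)\le Cd\log(4M^3b_\ell/s^2)\qquad\text{for }0<s\le5\sqrt{b_\ell}.
$$
Also $\hat\sigma^2\le24b_\ell+\alpha\le25b_\ell$ and $\log M\le5\cdot2^\ell$. Hence the integral in (3) for $\{Z^\ell(h):h\in\mathcal G\}$ is at most $C\sqrt{d\,2^\ell b_\ell}$.

*Outside the shortlists.* For $\{Z^{\rm out}(h):h\in\mathcal G\}$, Lemma 4 with full lists gives $\log2\mathcal N(s)\le Cd\log(4K^3/s^2)$ for $s\le2K$. On $\mathcal E$ we have $\hat\sigma^2\le24c_0/\Gamma+\alpha\le1/\Gamma$. The integral is therefore at most $C\sqrt{d\log K/\Gamma}\le C\sqrt d$.

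*Combining the bounds.* Off $\mathcal E$, the bound with full lists shows that each of the $J+2$ integrals is at most $CK\sqrt{d\log K}$. Their total contribution to the expectation is $O(\sqrt d)$. Since $2^J\le\Gamma$, we have $\sum_{\ell=0}^J\sqrt{2^\ell b_\ell}\le\sqrt\Lambda+4$. Summing (3) over the families, and using $\mathbb EZ(f)^2\le10$ for $f$, we get
$$
\mathbb E\sup_{h\in\mathcal G\cup\{f\}}|\hat R(h)-R(h)|\le C\sqrt{d\Lambda/n}.
$$
Apply (4) with $v=10$ and $b=2K$. With probability at least $1-\delta/4$, this supremum is at most $C\sqrt{(d\Lambda+\log(1/\delta))/n}$.

By (5), with probability at least $1-\delta/4$ we also have $|\hat R-R|\le\alpha/2$ on all of $\mathcal H\cup\{f\}$. Every $h\in\mathcal H\setminus\mathcal G$ then has $\hat R(h)<\hat R(f)$, so the output lies in $\mathcal G\cup\{f\}$. Since $\sup_{\mathcal H}R\le\sup_{\mathcal G\cup\{f\}}R$, its excess error is at most twice the supremum above. ∎

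**Remark.** The top-$k$ errors enter only through Lemma 3(b). Its proof also allows $\mathrm{err}_k$ to be replaced by the supremum of the masses of regions on which every hypothesis has conditional accuracy at most $1/k$. So if some hypothesis is right with probability greater than $1/k$ given every $x$, Theorem 1 holds with $O(\log k)$ in place of $\Lambda$, however the label noise is spread.

## 4 Matching Lower Bounds

**Theorem 2.** *In each case below there is a finite class, with Natarajan and graph dimensions both equal to $d$, that has the following property. For every $n$-round bandit learner, there is a distribution of the stated kind under which its excess error is at least $c\sqrt{d\Lambda_0/n}$ with probability at least $1/2$.*

*(a) The distribution has $\Phi^\star\le\phi$, and $\Lambda_0=\phi\log(2\log K/\phi)$. Here $2\le\phi\le\log K$, $d\ge100$ and $n\ge dK^4$.*

*(b) The distribution has $\mathrm{err}_k\le\beta_k$ for all $k\ge2$, and $\Lambda_0=\Lambda(\beta)$. Here $\beta$ is any nonincreasing sequence in $[0,1]$, $d\ge100+16\log_2(J+1)$, and $n$ is sufficiently large.*

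The dimension required in (b) grows like $\log\log\log K$.

**Corollary 1.** *For each of the three families of distributions in the table of Section 1.1, the supremum of the price over all classes with $K$ labels has the order stated there.*

*Proof.* Fix a class of Natarajan dimension $d$. Consider the distributions supported on a shattered set and its witnessing labels. Two hypotheses cover all these labels, so $\mathrm{err}_2=0$ and $\Phi^\star\le\log4$. These distributions thus belong to all three families. The binary lower bound (Anthony and Bartlett, 1999, Theorem 5.2) gives $n_{\rm full}(\varepsilon)\ge cd/\varepsilon^2$ for small $\varepsilon$. Theorem 1 and Lemma 1 now give the upper bounds on the price.

For the classes of Theorem 2, VC uniform convergence gives $n_{\rm full}(\varepsilon)\le Cd/\varepsilon^2$, while $n_{\rm ban}(\varepsilon)\ge cd\Lambda_0/\varepsilon^2$ for small $\varepsilon$. This gives the lower bounds. For the first row, take $\phi=\log K$. ∎

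### 4.1 The construction

Fix a prime $p\le K$, and put $m_{-1}=1$ and $m_\ell=p^{2^\ell}$ for $\ell\ge0$. From now on $J$ is the largest index with $m_J\le K$, which agrees with its earlier meaning when $p=2$. Identify $\mathbb Z_m=\mathbb Z/m\mathbb Z$ with the labels $0,\dots,m-1$.

The domain consists of the pairs $(\ell,x)$ with $-1\le\ell\le J$ and $x\in\mathbb Z_{m_\ell}^d$. We call $\ell$ the *level*. The class $\mathcal H_{p,d}$ consists of the maps
$$
h_{w,w_0}(\ell,x)=w_0+\langle w,x\rangle\bmod m_\ell,\qquad(w,w_0)\in\mathbb Z_{m_J}^{d+1}.
$$

**Lemma 5.** *The Natarajan and graph dimensions of $\mathcal H_{p,d}$ both equal $d+1$.*

The lemmas of this section are proved in Appendix B.

Let $(a_{-1},\dots,a_J)$ be a probability vector. For $\ell\ge0$, put
$$
\lambda_\ell=\frac{d\log m_\ell}{1000},\qquad\theta_\ell=m_\ell\sqrt{\frac{\lambda_\ell}{na_\ell}},
$$
with $\theta_\ell=0$ if $a_\ell=0$. With arithmetic in $\mathbb Z_{m_\ell}$, define the signal
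$$
\sigma_w^\ell(x,y)=\mathbf 1\{y=\langle w,x\rangle\}-\mathbf 1\{y=\langle w,x\rangle+m_\ell/p\}.
$$
Under $\mathcal D_w$, the level is $\ell$ with probability $a_\ell$, and $x$ is uniform. At level $-1$ the label is $0$. At the other levels,
$$
\Pr[y\mid\ell,x]=\frac{1+\theta_\ell\,\sigma_w^\ell(x,y)}{m_\ell},\qquad y\in\mathbb Z_{m_\ell}.
$$

**Proposition 1.** *Suppose that $d\ge16$, that $p^{d/16}\ge12(J+1)$, and that $n\ge dK^3/a_\ell$ for all $\ell\ge0$ with $a_\ell>0$. Let $w$ be uniform. With probability at least $1/2$, any $n$-round bandit learner has excess error under $\mathcal D_w$ at least*
$$
\frac12\sum_{\ell=0}^J\sqrt{a_\ell\lambda_\ell/n}.
$$

The assumption on $n$ ensures that $\theta_\ell\le1$.

All levels share one parameter $w$, which keeps the dimension independent of $J$. It also creates two difficulties. A learner that discovers the low base-$p$ digits of $w$ can focus its guesses at every level. In addition, a high level supplies far more information than is needed to specify those digits.

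We handle the first difficulty by switching the signal off once the guesses become too focused, and then showing that this rarely happens. The second is the reason for the negative term in $\sigma^\ell_w$. This term removes all frequencies divisible by $p$. As a result, level $\ell$ reveals almost nothing about the digits used by lower levels.

### 4.2 Proof of Theorem 2

We first set up the proof of Proposition 1. Since $w$ is random, we may assume that the learner is deterministic. We may also assume that its guesses and its output lie in $\mathbb Z_{m_\ell}$ at level $\ell$, because other labels are never correct. Let $\tau$ be the transcript. Let $f_t$ be the guessing rule in round $t$, which is determined by the earlier rounds. Define
$$
\rho_t^\ell(w)=\mathbb E_x\big|\sigma_w^\ell(x,f_t(\ell,x))\big|,\qquad
I_t^\ell(w)=\mathbf 1\Big\{\sum_{s\le t}\rho_s^\ell(w)\le\frac{4n}{m_\ell}\Big\}.
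$$
Both depend only on $w\bmod m_\ell$ and on the rounds before $t$.

For $-1\le k\le J$, let $Q_k$ be the law of $(w,\tau)$ in the following modified experiment. The parameter $w$ is uniform. In round $t$, the signal strength is $\theta_\ell I_t^\ell(w)$ at levels $\ell\le k$, and zero at higher levels. In particular, $w$ and $\tau$ are independent under $Q_{-1}$.

**Lemma 6.** *Let $m=m_\ell$ with $\ell\ge0$. Let $g:\mathbb Z_m^d\times\mathbb Z_m\to\mathbb R$ satisfy $\sum_y|g(x,y)|\le1$ for all $x$.*

*(a) We have $\sum_{w\in\mathbb Z_m^d}\big(\mathbb E_x\sum_yg(x,y)\sigma_w^\ell(x,y)\big)^2\le4$.*

*(b) If $\sum_yg(x,y)=1$ for all $x$, then*
$$
m\,\mathbb E_x\,g(x,\langle w,x\rangle)=1+\sum_{s=1}^{2^\ell}F_s(w),
$$
*where $F_s$ depends only on $w\bmod p^s$ and $\mathbb E_w|F_s(w)|^2\le p^{(2-d)s}$.*

Part (a) lets us remove the levels one at a time, starting from the top.

**Lemma 7.** *For $1\le\ell\le J$, the laws of $(w\bmod m_{\ell-1},\tau)$ under $Q_\ell$ and $Q_{\ell-1}$ are within total variation distance $m_\ell^{-d/16}$.*

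For $1\le s\le2^J$, call an event *$s$-thin* if it depends only on $(w\bmod p^s,\tau)$ and, for each $\tau$, holds for at most a $p^{(4-d)s}$ fraction of the parameters $w$.

**Lemma 8.** *Every $s$-thin event has $Q_J$-probability at most $2p^{-ds/16}$.*

*Proof of Proposition 1.* For each level $\ell\ge0$ and each transcript, apply Lemma 6(b) to
$$
g(x,y)=\frac1{2n}\sum_{t=1}^n\Big(\mathbf 1\{f_t(\ell,x)=y\}+\mathbf 1\{f_t(\ell,x)=y+m_\ell/p\}\Big).
$$
This gives
$$
\frac{m_\ell}{2n}\sum_{t=1}^n\rho_t^\ell(w)=1+\sum_{s=1}^{2^\ell}F_{\ell,s}(w). \tag{6}
$$
By Markov's inequality, the event $\{|F_{\ell,s}(w)|>2^{-s}\}$ is $s$-thin.

Next apply Lemma 6(a) to $g(x,y)=\mathbf 1\{\hat h(\ell,x)=y\}$. For each transcript, the event
$$
\big\{\mathbb E_x\,\sigma_w^\ell(x,\hat h(\ell,x))>1/2\big\}
$$
holds for at most $16\le m_\ell^4$ residues $w\bmod m_\ell$. It is therefore $2^\ell$-thin.

Put $\zeta=p^{-d/16}\le1/2$. By Lemma 8, the union of all these events has $Q_J$-probability at most
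$$
(J+1)\Big(2\zeta+\sum_{s\ge1}2\zeta^s\Big)\le6(J+1)\zeta\le\frac12.
$$
Outside the union, (6) is at most $2$, so $I_t^\ell(w)=1$ for all $t$ and $\ell$. Each such pair $(w,\tau)$ has the same probability in the true experiment as under $Q_J$. The true experiment thus avoids the union with probability at least $1/2$. When it does,
$$
R(h_{w,0})-R(\hat h)=\sum_{\ell=0}^J\frac{a_\ell\theta_\ell}{m_\ell}\Big(1-\mathbb E_x\,\sigma_w^\ell(x,\hat h(\ell,x))\Big)\ge\frac12\sum_{\ell=0}^J\sqrt{\frac{a_\ell\lambda_\ell}n}.\qquad∎
$$

*Proof of Theorem 2.* We apply Proposition 1 to $\mathcal H_{p,d-1}$ and then fix a worst $w$.

(a) Let $p$ be the largest prime not exceeding $\exp\sqrt{\phi\log K}$. Bertrand's postulate gives
$$
\tfrac12\sqrt{\phi\log K}\le\log p\le\sqrt{\phi\log K}.
$$
It follows that $2^{J+1}>\sqrt{\log K/\phi}$, so $J+1\ge c\log(2\log K/\phi)$. It also follows that
$$
J+1\le2^J\le\log K/\log p\le2\log p\le p,
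$$
so $p^{(d-1)/16}\ge12(J+1)$.

For $\ell\ge0$, set $a_\ell=\phi/(2(J+1)\log m_\ell)$. These sum to at most one because $\log p\ge\phi/2$. Put the remaining mass on level $-1$. Since $1/a_\ell\le\log^2K\le K$, the assumption $n\ge dK^4$ suffices.

The uniform mixture of hypotheses gives probability $1/m_\ell$ to each label at level $\ell$. Hence
$$
\Phi^\star\le\log2+\sum_\ell a_\ell\log m_\ell=\log2+\phi/2\le\phi.
$$
Finally, $\sum_{\ell\ge0}\sqrt{a_\ell\log m_\ell}=\sqrt{\phi(J+1)/2}$, which gives the claim.

(b) Take $p=2$, so that $m_\ell=k_\ell$. The assumption on $d$ gives $2^{(d-1)/16}\ge12(J+1)$. Put $t_0=1$, $t_\ell=\beta_{k_\ell}$ for $1\le\ell\le J$, and $t_{J+1}=0$. Set $a_\ell=t_\ell-t_{\ell+1}$ and $a_{-1}=0$.

For $k\ge2$, the hypotheses $h_{0,w_0}$ with $0\le w_0<\min\{k,m_J\}$ cover all labels at the levels with $m_\ell\le k$. So $\mathrm{err}_k\le t_j\le\beta_k$, where $j\ge1$ is the first level with $m_j>k$, or $j=J+1$ if there is none. Finally,
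$$
\sqrt{\Lambda(\beta)}=\sum_{\ell=0}^J\sqrt{2^\ell t_\ell}\le\sum_{\ell=0}^J2^{\ell/2}\sum_{i=\ell}^J\sqrt{a_i}\le4\sum_{i=0}^J\sqrt{2^ia_i}.
$$
Since $\log m_i=2^i\log2$, the claim follows. ∎

## Appendix A. Proofs for Section 3

*Proof of Lemma 1.* The first claim follows from $\mathrm{err}_k\le1$ and $2^J\le\log_2K$.

For the second, fix $P$ and write $W=W_{x,y}(P)$. Drawing $k$ hypotheses independently from $P$ shows that $\mathrm{err}_k\le\mathbb E(1-W)^k$. Moreover,
$$
\sum_{k=1}^K\frac{(1-W)^k}k\le\min\{-\log W,\ 1+\log K\}\le1-\log\Big(\frac W2+\frac1{2K}\Big).
$$
Hence $\sum_{k\le K}\mathrm{err}_k/k\le1+\Phi^\star$. Since $\sum_{k_{\ell-1}<k\le k_\ell}1/k\ge2^\ell/4$, we obtain
$$
\sum_{\ell=1}^J2^\ell\,\mathrm{err}_{k_\ell}\le4(1+\phi)\le6\phi.
$$
In the sum defining $\sqrt\Lambda$, the terms with $2^\ell\le\phi$ contribute at most $4\sqrt\phi$. There are $O(\log(2\log K/\phi))$ other terms, and Cauchy–Schwarz bounds their sum by $C\sqrt{\phi\log(2\log K/\phi)}$. ∎

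*Proof of Lemma 2.* A uniform guess is correct with probability $1/K$, independently of $(x,y)$. The retained examples are therefore i.i.d. from $\mathcal D$. There are at least $n/(2K)$ of them, except with probability $e^{-n/(8K)}\le\delta/4$.

Since $K\alpha^{-4}\Gamma\le CK^{10}$, each batch has size at least $C\alpha^{-2}(d\log K+\log(T\Gamma/\delta))$. Each batch is independent of the predictor tested on it. By (5) and a union bound, all empirical residuals are within $\alpha/4$ of the true ones, except with probability $\delta/4$. Assume this holds. If the stopping test is passed, then $\pi$ is accurate.

Otherwise the chosen residual has $|\Delta(h,r)|\ge\alpha/2$ and the same sign as its estimate. Let $\mathbf e_y$ be the $y$-th unit vector. Projection onto the simplex does not increase the distance to $\mathbf e_y$. The update therefore decreases $\mathbb E\|\pi(x)-\mathbf e_y\|_2^2$ by at least
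$$
\alpha|\Delta(h,r)|-\alpha^2/4\ge\alpha^2/4.
$$
This expectation starts below one and is nonnegative, so there are fewer than $T$ updates. ∎

*Proof of Lemma 3.* (a) Summing the residuals over the scales gives $|R(h)-\mathbb E\pi_{h(x)}(x)|\le\Gamma\alpha$, and likewise for $f$. Hence
$$
\mathbb E\big[\pi_{f(x)}(x)-\pi_{h(x)}(x)\big]\le\alpha+2\Gamma\alpha\le3\Gamma\alpha.
$$
The integrand is nonnegative. When $h(x)\notin S(x)$, it is at least $1/(2r(x))\ge1/(4K)$. So $\Pr[h(x)\notin S(x)]\le12K\Gamma\alpha=12c_0/(K\Gamma)$. Since $q\ge1/(2K)$, the second moment of $Z^{\rm out}(h)$ is at most $2K$ times this probability.

(b) The case $\ell=0$ is trivial. For every $h\in\mathcal H\cup\{f\}$, accuracy gives
$$
\Pr[r(x)=r,\ h(x)=y]\le\frac2r\Pr[r(x)=r]+\alpha. \tag{7}
$$
For $\ell\ge1$, it follows that
$$
\Pr[x\in A_\ell,\ h(x)=y]\le\frac{\Pr[A_\ell]}{2k_\ell}+\Gamma\alpha. \tag{8}
$$
A union bound over any $k_\ell$ hypotheses yields $\Pr[A_\ell]\le\mathrm{err}_{k_\ell}+\frac12\Pr[A_\ell]+K\Gamma\alpha$. Since $K\Gamma\alpha\le1/\Gamma$, this proves (b).

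Inequality (8) also justifies the remark in Section 3.2. Either $\Pr[A_\ell]\le2K\Gamma\alpha$, or every hypothesis has conditional accuracy at most $1/k_\ell$ on $A_\ell$.

(c) On the shortlist, $1/q_y(x)\le4r(x)$. By (7), the shortlisted labels at scale $r$ contribute at most $8\Pr[r(x)=r]+8K\alpha$ to $\mathbb EZ(h)^2$. Summing over the scales in $A_\ell$ gives at most $16b_\ell+8/\Gamma\le24b_\ell$. Summing over all scales and adding the bound in (a) gives at most $10$. ∎

*Proof of Lemma 4.* We adapt the sampling argument of Dudley (1978). We use the bound of Haussler and Long (1995): if $s\ge d$, a class of Natarajan dimension at most $d$ on at most $s$ coordinates, with at most $M$ values per coordinate, has at most $(esM^2/d)^d$ elements.

Let the separated set have size $N$. We may assume that $N\ge4$ and $\log N\ge d$. Put $\eta=c_1/K$, and draw
$$
s=\lceil3\log N/u\rceil\le4\log N/u
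$$
coordinates independently and uniformly. The probability that some two vectors agree on all of them is at most $N^2e^{-us}/2<1/2$.

By Markov's inequality, each vector leaves the lists at more than $4\eta s$ sampled positions with probability at most $1/4$. So with probability at least $1/2$, at least half of the vectors leave the lists at no more than $4\eta s$ positions. Fix a sample that has this property and separates all pairs.

The restriction of such a vector is specified by the positions at which it leaves the lists, its labels there, and its pattern on the other positions. Therefore
$$
\frac N2\le\Big(\frac{eK}{4\eta}\Big)^{4\eta s}\Big(\frac{esM^2}d\Big)^d.
$$
Suppose that $u\ge K^{-1/2}$. The logarithm of the first factor is at most
$$
16c_1K^{-1/2}\log\big(eK^2/(4c_1)\big)\log N,
$$
which is at most $\frac14\log N$ for a small enough absolute constant $c_1$. Also $\log2\le\frac12\log N$. So $z=(\log N)/d$ satisfies $z\le4\log(4eM^2z/u)$, and hence $z\le C\log(M/u)$.

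If $u<K^{-1/2}$, use instead $N\le(esK^2/d)^d$. The same calculation gives $z\le C\log(K/u)\le3C\log(1/u)$. ∎

## Appendix B. Proofs for Section 4

*Proof of Lemma 5.* At level $0$, the origin and the $d$ unit vectors can receive arbitrary labels in $\mathbb Z_p$. So the Natarajan dimension is at least $d+1$.

Suppose that the graphs of the hypotheses shatter $j$ labeled points $((\ell_i,x_i),y_i)$. Evaluation at these points is a group homomorphism $\psi:\mathbb Z_{m_J}^{d+1}\to\prod_i\mathbb Z_{m_{\ell_i}}$. Choose a parameter $v^0$ that fits all the points, and parameters $v^i$ that fit all but the $i$-th.

Then $\psi(v^i-v^0)$ is nonzero exactly in coordinate $i$, and some multiple of it has order $p$. The image of $\psi$ therefore contains a copy of $(\mathbb Z/p\mathbb Z)^j$. The image is an abelian group generated by $d+1$ elements, so each of its subgroups is also generated by $d+1$ elements. Hence $j\le d+1$. ∎

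*Proof of Lemma 6.* Let $\omega=e^{2\pi i/m}$. For $j\in\mathbb Z_m$, put
$$
g_j(x)=\sum_yg(x,y)\omega^{-jy},\qquad G_j(w)=\mathbb E_x\big[g_j(x)\,\omega^{\langle jw,x\rangle}\big].
$$
Then $|g_j|\le1$ and $g(x,y)=\frac1m\sum_jg_j(x)\omega^{jy}$. If $j$ has additive order $p^s$, then $jw$ and $w\bmod p^s$ determine each other. Parseval's identity gives
$$
\sum_{w\bmod p^s}|G_j(w)|^2\le1. \tag{9}
$$

For (a), Fourier inversion gives
$$
\mathbb E_x\sum_yg(x,y)\sigma_w^\ell(x,y)=\frac1m\sum_j\big(1-\omega^{jm/p}\big)G_j(w).
$$
The coefficient vanishes when $p$ divides $j$. Every other $j$ has order $m$, so by (9) the function $G_j$ has $\ell_2$ norm at most one on $\mathbb Z_m^d$. By the triangle inequality, the right-hand side has $\ell_2$ norm at most $2$.

For (b), we have $m\,\mathbb E_xg(x,\langle w,x\rangle)=\sum_jG_j(w)$ and $G_0=1$. Let $F_s$ be the sum of $G_j$ over the $j$ of order $p^s$. There are at most $p^s$ such terms, and each has root mean square at most $p^{-ds/2}$ by (9). ∎

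**Likelihood ratios.** The last two proofs share some moment bounds. Let $(\ell_t,x_t)$ be the example in round $t$, and let $o_t\in\{0,1\}$ be the feedback. For $\ell\ge0$, define
$$
z_t^\ell(w)=\theta_\ell\,I_t^\ell(w)\,\sigma_w^\ell(x_t,\hat y_t)\,\frac{m_\ell o_t-1}{m_\ell-1}\qquad\text{if }\ell_t=\ell,
$$
and $z_t^\ell(w)=0$ otherwise. Then $|z_t^\ell(w)|\le1$. The quantity $1+z_t^\ell(w)$ is the ratio of the probabilities of $o_t$ with and without the level-$\ell$ signal of strength $\theta_\ell I_t^\ell(w)$. Put $U_t^\ell(w)=\prod_{s\le t}(1+z_s^\ell(w))$, so that
$$
\frac{dQ_k}{dQ_{-1}}=\prod_{\ell=0}^kU_n^\ell(w).
$$

Consider any experiment in which the labels at level $\ell$ are uniform. In a round at that level, $(m_\ell o_t-1)/(m_\ell-1)$ has conditional mean $0$ and variance $1/(m_\ell-1)$. So for each fixed $w$, conditionally on the past, $z_t^\ell(w)$ has mean zero and second moment
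$$
\frac{a_\ell\theta_\ell^2}{m_\ell-1}\,I_t^\ell(w)\rho_t^\ell(w)\le\frac{2m_\ell\lambda_\ell}n\,I_t^\ell(w)\rho_t^\ell(w).
$$
By the definition of $I_t^\ell$, these conditional second moments sum to at most $8\lambda_\ell$ along every transcript.

For $|z|\le1$ we have $(1+z)^4\le1+4z+11z^2$. Hence $U_t^\ell(w)^4\exp\big(-11\sum_{s\le t}\mathbb E[z_s^\ell(w)^2\mid\text{past}]\big)$ is a supermartingale, and
$$
\mathbb E\,U_t^\ell(w)^4\le e^{88\lambda_\ell}. \tag{10}
$$
Only one level occurs in each round. The same argument with $(1+z)^2=1+2z+z^2$ therefore gives
$$
\mathbb E_{Q_{-1}}\Big(\frac{dQ_k}{dQ_{-1}}\Big)^2\le\exp\Big(8\sum_{\ell=0}^k\lambda_\ell\Big)\le e^{16\lambda_k}. \tag{11}
$$

*Proof of Lemma 7.* Write $m=m_\ell$ and $\lambda=\lambda_\ell$, and drop the superscript $\ell$. Fix a residue $u$ modulo $m_{\ell-1}=\sqrt m$. Let $\mathcal W\subseteq\mathbb Z_m^d$ be the set of its $m^{d/2}$ lifts.

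Take expectations over the transcript under $Q_{\ell-1}$, conditioned on the residue being $u$. Under this law the labels at level $\ell$ are uniform. The corresponding conditional law under $Q_\ell$ has density $|\mathcal W|^{-1}\sum_{w\in\mathcal W}U_n(w)$ with respect to it. Let $w,w'$ be uniform in $\mathcal W$, independent of each other and of the transcript. The chi-square divergence between the two conditional laws is
$$
\chi^2=\mathbb E[U_n(w)U_n(w')]-1=\sum_{t=1}^n\mathbb E\big[U_{t-1}(w)\,U_{t-1}(w')\,v_t\big],
$$
where $v_t=\mathbb E[z_t(w)z_t(w')\mid w,w',\text{past}]$. We have
$$
|v_t|\le\frac{2m\lambda}n\,\Big|\mathbb E_x\big[\sigma_w(x,f_t(\ell,x))\,\sigma_{w'}(x,f_t(\ell,x))\big]\Big|.
$$
Fix $w$ and the past, and apply Lemma 6(a) to $g(x,y)=\mathbf 1\{f_t(\ell,x)=y\}\sigma_w(x,y)$. Averaging over $w'\in\mathcal W$ gives
$$
\mathbb E\,v_t^2\le(2m\lambda/n)^2\cdot4m^{-d/2}.
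$$
By Hölder's inequality and (10),
$$
\chi^2\le e^{44\lambda}\cdot4\lambda\,m^{1-d/4}\le m^{0.048d+1-d/4}\le m^{-d/8}.
$$
Here we used $4\lambda\le e^{4\lambda}$ and $d\ge16$. Total variation distance is at most $\sqrt{\chi^2}$. The residue $u$ is uniform under both laws, so averaging over it completes the proof. ∎

*Proof of Lemma 8.* Let $\mathcal B$ be $s$-thin, and put $\zeta=p^{-d/16}\le1/2$. Let $k\ge0$ be the least integer with $2^k\ge s$, so that $2^k<2s$.

Under $Q_{-1}$, the parameter is independent of the transcript, so $Q_{-1}(\mathcal B)\le p^{(4-d)s}$. By Cauchy–Schwarz and (11),
$$
Q_k(\mathcal B)\le\big(p^{0.032ds}\,p^{(4-d)s}\big)^{1/2}\le\zeta^s.
$$
For every $\ell>k$, the event $\mathcal B$ depends only on $(w\bmod m_{\ell-1},\tau)$. Applying Lemma 7 at each of these levels gives
$$
Q_J(\mathcal B)\le Q_k(\mathcal B)+\sum_{\ell>k}\zeta^{2^\ell}\le\zeta^s+\sum_{i>s}\zeta^i\le2\zeta^s.\qquad∎
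$$
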